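\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\URCM}{\mathrm{URCM}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Exact Approximation Ratio of Uniformly Rotated Coordinate-wise Median in the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformly rotated coordinate-wise median places a facility in the plane by taking medians along two random perpendicular axes. For the $L_p$ norm of the agents' Euclidean distances, with $1<p<2$, Song proved that its worst-case expected approximation ratio is
$\frac{2^{2-1/p}}{\pi}\int_0^{\pi/2}(\cos^p\theta+\sin^p\theta)^{1/p}\dd\theta$,
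matching a lower bound of Chan, Lin, and Wang. We give a short, self-contained proof of this theorem. The upper bound rests on two elementary lemmas: the usual median inequality on the line with a square remainder added, and a comparison between the norms of two planar unit vectors. They replace the five lemmas and the four-region case analysis of the original proof. As in Song's theorem, the upper bound covers all finite profiles and all measurable choices of coordinate medians, and odd-size profiles show that it is tight.
\end{abstract}

\section{Introduction}

A planner must place one facility in the plane, using locations reported by agents who each want it nearby. Taking the median of each coordinate gives no agent a reason to lie, but the quality of the result depends on the axes. Uniformly rotated coordinate-wise median (URCM) therefore draws the axes at random. We evaluate a location $y$ on a profile $X=(x_1,\dots,x_n)$ by
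\[
 C_p(X;y)=\Bigl(\sum_{i=1}^n\norm{x_i-y}_2^p\Bigr)^{1/p},\qquad 1<p<2,
\]
and write $\alpha_p(\URCM)$ for the worst-case ratio of the expected cost to the optimal cost.

\subsection{The remaining difficulty}

Let $h_p(\theta)=(|\cos\theta|^p+|\sin\theta|^p)^{1/p}$ and let $\Theta$ be a uniform angle. Chan, Lin, and Wang~\cite{chan} proved that $L(p)\le\alpha_p(\URCM)\le U(p)$, where
\begin{align}
 L(p)&=2^{1-1/p}\,\E h_p(\Theta)
      =\frac{2^{2-1/p}}{\pi}\int_0^{\pi/2}h_p(\theta)\dd\theta,\label{eq:L}\\
 U(p)&=2^{1-1/p}\bigl(\E[h_p(\Theta)^p]\bigr)^{1/p}.\notag
\end{align}
Their upper bound comes from applying, in each coordinate, the inequality
\begin{equation}\label{eq:classical}
 2^{1-p}\sum_i|z_i-a|^p\le\sum_i|z_i|^p
 \qquad(a\text{ a median of }z_1,\dots,z_n).
\end{equation}
Song~\cite{song} showed that $L(p)$ is the true value. That proof sets~\eqref{eq:classical} aside and works in the plane. It introduces an auxiliary function of two variables, proves variation, boundary, gradient, and global estimates, and then treats the four quadrants around the median separately. It is the only earlier proof that we know of.

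\subsection{Result and proof idea}

We show that the median can be handled one coordinate at a time after all, and obtain a short proof that $\alpha_p(\URCM)=L(p)$ for $1<p<2$.

The main observation is that~\eqref{eq:classical} stays true when
$\frac{p-1}{2}\sum_i(|z_i|^{p/2}-|a|^{p/2})^2$
is subtracted from its right-hand side. Put an optimal location at the origin and apply $t\mapsto|t|^{p/2}$ to every coordinate. The two remainders belonging to agent $i$ then add up to a multiple of the squared Euclidean distance between the images of the agent and of the median. If these images make an angle $\gamma_i$, we save a fraction $\frac{p-1}2\sin^2\gamma_i$ of the agent's contribution to the bound. This saving is enough to replace a $p$th power by its tangent line. The resulting bound on the cost is linear in the agents' coordinate $p$-norms, and it averages to $L(p)$ times the optimum.

\subsection{Related work and scope}

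\paragraph{Median mechanisms and random rotation.}
Strategyproof median rules go back at least to Moulin~\cite{moulin}, and their study through approximation ratios to Procaccia and Tennenholtz~\cite{pt}. Inequality~\eqref{eq:classical} is the guarantee on the line due to Feigenbaum, Sethuraman, and Ye~\cite{fsy}; see also~\cite[Lemma~1]{chan}. With fixed axes in the Euclidean plane, the ratio for $1<p<2$ is $\sqrt2$~\cite{chan,hastings}. Goel and Hann-Caruthers~\cite{goel} suggested rotating the axes. Barak~\cite{barak} and Chan, Lin, and Wang~\cite{chan} found the resulting ratio $4/\pi$ at $p=1$.

\paragraph{What is taken from earlier work.}
The main theorem, the reference-point inequality (Theorem~\ref{thm:reference}), and the averaging that connects them are due to Song~\cite{song}. We also keep several of Song's ideas: charging a correction to the agents beyond the median, taking a tangent at the median's own norm ratio, comparing that ratio with its value at $p=1$, and paying for the tangent error with a convexity gap. The lower-bound configuration comes from~\cite{barak,chan}, in the coordinates of~\cite{song}. The substitution $t\mapsto|t|^{p/2}$ is the Mazur map~\cite{mazur} with signs dropped. Refinements of convexity in terms of $(p/2)$th powers are familiar in analysis (see~\cite{im}), and we claim no novelty for the two-point inequality~\eqref{eq:two-point}. The monotonicity used in Lemma~\ref{lem:angle} is the two-term case of a theorem of Marshall, Olkin, and Proschan~\cite{mop}. Everything we need from these sources is proved below.

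\paragraph{What is new.}
Our contribution is the proof of Theorem~\ref{thm:reference}, namely the remainder in Lemma~\ref{lem:median} and its use through the angles $\gamma_i$. We make no claim about other mechanisms or higher dimensions.

\subsection{A route through the argument}

Section~\ref{sec:model} states the theorem, and Section~\ref{sec:median} contains the new argument. Section~\ref{sec:rotation} averages over the axes, and Section~\ref{sec:lower} proves tightness. Section~\ref{sec:comparison}, which is not part of the proof, compares it with the two earlier analyses.

\section{Model and Main Theorem}\label{sec:model}

Fix $1<p<2$. A profile is a list $X=(x_1,\dots,x_n)$ of $n\ge1$ points of $\R^2$, not necessarily distinct, and $\OPT_p(X)=\min_yC_p(X;y)$. A number $a$ is a \emph{median} of $z_1,\dots,z_n\in\R$ if at least $n/2$ of the $z_i$ are $\ge a$ and at least $n/2$ are $\le a$. It is unique when $n$ is odd.

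Let $e_\theta=(\cos\theta,\sin\theta)$ and $f_\theta=(-\sin\theta,\cos\theta)$. Given a median $a_\theta$ of the numbers $\ip{x_i}{e_\theta}$ and a median $b_\theta$ of the numbers $\ip{x_i}{f_\theta}$, put $m_\theta=a_\theta e_\theta+b_\theta f_\theta$. URCM returns $m_\Theta$, with $\Theta$ uniform on $[0,2\pi)$. By default it uses the lower medians, which makes it strategyproof for every fixed angle~\cite[Proposition~2.1]{song}; we do not use this fact. Its approximation ratio is
\[
 \alpha_p(\URCM)=\sup_X\frac{\E\,C_p(X;m_\Theta)}{\OPT_p(X)},
\]
where $X$ ranges over the profiles of all sizes with $\OPT_p(X)>0$.

\begin{theorem}[Exact approximation ratio; Song]\label{thm:main}
If $1<p<2$, then $\alpha_p(\URCM)=L(p)$. The upper bound remains valid under every measurable choice of the medians $a_\theta,b_\theta$, and $L(p)$ is the limit of the ratios of a sequence of finite profiles of odd size.
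\end{theorem}

\section{A Short Proof of the Reference-point Inequality}\label{sec:median}

In this section the orthonormal axes are fixed, and $\norm{\cdot}_k$ is the $k$-norm in those axes.

\begin{theorem}[Reference-point inequality; Song]\label{thm:reference}
Let $1<p<2$, let $m$ be any coordinate-wise median of $X$, and let $o\in\R^2$. Put $r_i=\norm{x_i-o}_2$, $A=\sum_ir_i^p$, and $B=\sum_ir_i^{p-1}\norm{x_i-o}_p$. If $A>0$, then
\[
 C_p(X;m)\le2^{1-1/p}A^{1/p}\cdot\frac BA.
\]
\end{theorem}

\subsection{The median on a line, with a remainder}

The first lemma is the only place where the upper bound uses the median property.

\begin{lemma}[Median inequality with remainder]\label{lem:median}
Let $1<p<2$ and let $a$ be a median of $z_1,\dots,z_n\in\R$. Then
\[
 2^{1-p}\sum_i|z_i-a|^p
 \le\sum_i\Bigl[\,|z_i|^p-\frac{p-1}2\bigl(|z_i|^{p/2}-|a|^{p/2}\bigr)^2\Bigr].
\]
\end{lemma}

\begin{proof}
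By reflection, assume $a\ge0$. Every $i$ satisfies $|z_i-a|^p\le(|z_i|+a)^p$. At least $n/2$ indices have $z_i\ge a$, and for them superadditivity of $t^p$ gives the stronger bound $|z_i-a|^p\le(z_i+a)^p-(2a)^p$. Summing, we get
\begin{equation}\label{eq:count}
 2^{1-p}\sum_i|z_i-a|^p\le\sum_i\Bigl[\,2\Bigl(\frac{|z_i|+a}2\Bigr)^p-a^p\Bigr].
\end{equation}
For $z\ge0$, write $M_k=(z^k+a^k)/2$. H\"older's inequality, applied to $t=t^{p-1}t^{2-p}$ with exponents $\frac p{2p-2}$ and $\frac p{2-p}$, gives $M_1^p\le(M_{p/2}^2)^{p-1}M_p^{2-p}$. By the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{eq:two-point}
 \Bigl(\frac{z+a}2\Bigr)^p\le(p-1)M_{p/2}^2+(2-p)M_p
 =\frac{z^p+a^p}2-\frac{p-1}4\bigl(z^{p/2}-a^{p/2}\bigr)^2.
\end{equation}
Insert~\eqref{eq:two-point}, with $z=|z_i|$, into~\eqref{eq:count}.
\end{proof}

\subsection{Unit vectors at a given angle}

The second lemma says that nearby directions have nearly equal $k$-norms. It reduces to $k=4$, where the norm can be computed.

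\begin{lemma}[Angle estimate]\label{lem:angle}
Let $u,v\in\R^2$ be Euclidean unit vectors at angle $\gamma\in[0,\pi]$. For $2\le k\le4$,
\[
 \norm u_k/\norm v_k\le(1+2\sin\gamma)^{1/4}.
\]
\end{lemma}

\begin{proof}
The left-hand side is monotone in $k$. Indeed, up to a positive factor independent of $k$, it equals $\norm{(1,s)}_k/\norm{(1,t)}_k$ for some $s,t\in[0,1]$. The logarithm of this quotient is $\int_t^s(z+z^{1-k})^{-1}\dd z$, and the integrand decreases in $k$ for $0<z<1$. So it suffices to check $k=2$, where the left-hand side is $1$, and $k=4$.

Let $\varphi,\psi$ be the polar angles of $u,v$. Then $\norm v_4^4=(3+\cos4\psi)/4\ge1/2$, and likewise for $u$. Hence
\[
 \norm u_4^4-\norm v_4^4=-\tfrac12\sin(2\varphi+2\psi)\sin(2\varphi-2\psi)
 \le\tfrac12|\sin2\gamma|\le\sin\gamma\le2\sin\gamma\,\norm v_4^4.\qedhere
\]
\end{proof}

\subsection{Combining the two estimates}

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
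Translate so that $o=0$. The map $T(s,t)=(|s|^{p/2},|t|^{p/2})$ satisfies
\[
 \norm{Tx}_2=\norm x_p^{p/2},\qquad \norm{Tx}_{4/p}=\norm x_2^{p/2}.
\]
By the first identity, $Tx_i=\norm{x_i}_p^{p/2}u_i$ and $Tm=\norm m_p^{p/2}v$ for Euclidean unit vectors $u_i$ and $v$; for a zero vector any choice will do. Let $\gamma_i$ be the angle between $u_i$ and $v$, and set
\[
 q_i=\norm{u_i}_{4/p}^{-2/p},\qquad\lambda=\norm v_{4/p}^{-2/p}.
\]
By the second identity, $\norm{x_i}_p=r_iq_i$. In particular, $B=\sum_ir_i^pq_i$.

\emph{The saving.} Use $\norm{x_i-m}_2\le\norm{x_i-m}_p$ and apply Lemma~\ref{lem:median} in both coordinates:
\begin{equation}\label{eq:saving}
 \begin{split}
 2^{1-p}C_p(X;m)^p
 &\le\sum_i\Bigl[\norm{x_i}_p^p-\frac{p-1}2\norm{Tx_i-Tm}_2^2\Bigr]\\
 &\le\sum_ir_i^pq_i^p\Bigl(1-\frac{p-1}2\sin^2\gamma_i\Bigr).
 \end{split}
\end{equation}
The second step holds because $Tm$ lies on the line $\R v$, whose squared distance from $Tx_i$ is $\norm{x_i}_p^p\sin^2\gamma_i$.

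\emph{The tangent error.} Put $\ell_i=\min\{q_i,\lambda\}$. Lemma~\ref{lem:angle} with $k=4/p$, applied to $u_i,v$ in both orders, and Bernoulli's inequality give
\[
 \frac{\max\{q_i,\lambda\}}{\ell_i}\le(1+2\sin\gamma_i)^{1/(2p)}\le1+\frac{\sin\gamma_i}p.
\]
Thus $|q_i-\lambda|\le\ell_i\sin\gamma_i/p$. Let $\tau(q)=\lambda^p+p\lambda^{p-1}(q-\lambda)$ be the tangent to $q^p$ at $\lambda$. Since $q^{p-2}$ is decreasing, Taylor's theorem gives
\begin{equation}\label{eq:error}
 q_i^p-\tau(q_i)\le\frac{p(p-1)}2\,\ell_i^{p-2}(q_i-\lambda)^2
 \le\frac{p-1}{2p}\,\ell_i^p\sin^2\gamma_i
 \le\frac{p-1}2\,q_i^p\sin^2\gamma_i.
\end{equation}

Now combine~\eqref{eq:saving} and~\eqref{eq:error}. As $\tau$ is affine and lies below the convex function $q^p$,
\[
 2^{1-p}C_p(X;m)^p\le\sum_ir_i^p\,\tau(q_i)=A\,\tau(B/A)\le A\,(B/A)^p.
\]
Taking $p$th roots finishes the proof.
\end{proof}

\section{Averaging over Rotations}\label{sec:rotation}

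\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
Suppose $\OPT_p(X)>0$ and let $o$ be an optimal location. Write $x_i-o=r_i(\cos\varphi_i,\sin\varphi_i)$, so that $A=\sum_ir_i^p=\OPT_p(X)^p$. In the axes $e_\theta,f_\theta$, the $p$-norm of $x_i-o$ is $r_ih_p(\theta-\varphi_i)$. Whichever medians are chosen, Theorem~\ref{thm:reference} gives
\[
 \frac{C_p(X;m_\theta)}{\OPT_p(X)}\le2^{1-1/p}\sum_i\frac{r_i^p}A\,h_p(\theta-\varphi_i).
\]
The weights $r_i^p/A$ do not depend on $\theta$ and sum to $1$, and each $\Theta-\varphi_i$ is uniform modulo $2\pi$. The expected ratio is therefore at most $2^{1-1/p}\,\E h_p(\Theta)=L(p)$.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

We use the known configuration of two clusters and an outlier~\cite{barak,chan,song}. With the upper bound in hand, we only need to estimate its ratio from below.

\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
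For an integer $R\ge2$, put $N=R^2$. Let $X_R$ have $N$ agents at $(1,0)$, $N$ agents at $(-1,0)$, and one at $(0,R)$. Placing the facility at the origin shows that $\OPT_p(X_R)^p\le2N+R^p$.

The number of agents is odd, so medians are unique and commute with a change of sign. Since $(e_{\theta+\pi/2},f_{\theta+\pi/2})=(f_\theta,-e_\theta)$, it follows that $m_{\theta+\pi/2}=m_\theta$. We may therefore average over $[0,\pi/2]$.

In the axes $e_\theta,f_\theta$, the clusters have coordinates $\pm(\cos\theta,-\sin\theta)$ and the outlier has coordinates $(R\sin\theta,R\cos\theta)$. Let $\delta=\arctan(1/R)$. For $\delta\le\theta\le\pi/2-\delta$, the outlier has the largest value in both coordinates, so the two medians are $\cos\theta$ and $\sin\theta$. The clusters are then at distances $2\sin\theta$ and $2\cos\theta$ from $m_\theta$, and $C_p(X_R;m_\theta)\ge2N^{1/p}h_p(\theta)$. Discarding the other angles, we obtain
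\[
 L(p)\ge\frac{\E\,C_p(X_R;m_\Theta)}{\OPT_p(X_R)}
 \ge\frac{2}{(2+R^{p-2})^{1/p}}\cdot\frac2\pi\int_\delta^{\pi/2-\delta}h_p(\theta)\dd\theta.
\]
As $R\to\infty$, both $R^{p-2}$ and $\delta$ tend to $0$. By~\eqref{eq:L}, the right-hand side tends to $L(p)$, and so do the ratios.
\end{proof}

\section{Comparison with the Earlier Analyses}\label{sec:comparison}

Without its remainder, \eqref{eq:saving} reads $C_p(X;m)^p\le2^{p-1}\sum_i\norm{x_i-o}_p^p$. Averaging this over the axes and then taking a root gives the moment bound $U(p)$ of~\cite{chan}. The remainder in Lemma~\ref{lem:median} is thus the only additional information about medians that is needed to pass from $U(p)$ to $L(p)$.

The term $r_i^p\tau(q_i)$ is the value at $x_i-o$ of Song's auxiliary function $\Phi_\lambda$. In~\cite{song}, the tangent error is estimated only on the two axis-parallel lines through the median (Lemmas~3.2 and~3.3 there). Reaching the rest of the plane takes a bound on the gradient of $\Phi_\lambda$ and a separate global estimate (Lemmas~3.4 and~3.5). These are assembled over four regions, with a limiting argument when the median lies on an axis (Lemma~3.6).

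Here the counting step~\eqref{eq:count} comes first and is done on the line. After it, the side of the median on which an agent lies no longer matters, and the single estimate~\eqref{eq:error} covers every agent. Lemma~\ref{lem:angle} and inequalities~\eqref{eq:two-point} and~\eqref{eq:error} take the place of Song's first two lemmas. The gradient bound, the global estimate, the four regions, and the limiting argument are not needed.

\section{Conclusion}

For $1<p<2$, the exact ratio of URCM in the Euclidean plane follows from the coordinate-by-coordinate analysis once a square remainder is kept. Lemma~\ref{lem:median} can be summed over any number of coordinates, so the proof of Theorem~\ref{thm:reference} depends on the dimension only through Lemma~\ref{lem:angle}. Whether the remainder helps to determine the ratio in higher dimensions is a question we leave open.

\section*{Disclosure of generative AI assistance}
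An AI system developed the proof and wrote this paper. The argument relies on no numerical computation. It has not been checked by a human referee or a proof assistant.

\begin{thebibliography}{99}
\bibitem{barak} Z.~Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.
\bibitem{chan} H.~Chan, J.~Lin, and C.~Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.
\bibitem{fsy} I.~Feigenbaum, J.~Sethuraman, and C.~Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. \emph{Mathematics of Operations Research}, 2017. arXiv:1305.2446.
\bibitem{goel} S.~Goel and W.~Hann-Caruthers. Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions. \emph{Social Choice and Welfare}, 2023. arXiv:2007.00903.
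\bibitem{hastings} J.~Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.
\bibitem{im} P.~Ivanisvili and C.~Mooney. Sharpening the triangle inequality: Envelopes between $L^2$ and $L^p$ spaces. arXiv:1902.02329, 2019.
\bibitem{mop} A.~W. Marshall, I.~Olkin, and F.~Proschan. Monotonicity of ratios of means and other applications of majorization. In \emph{Inequalities}, pages 177--190. Academic Press, 1967.
\bibitem{mazur} S.~Mazur. Une remarque sur l'hom\'eomorphie des champs fonctionnels. \emph{Studia Mathematica} 1:83--85, 1929.
\bibitem{moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice} 35:437--455, 1980.
\bibitem{pt} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation} 1(4), 2013.
\bibitem{song} Song Zichen. The exact approximation ratio of uniformly rotated coordinate-wise median in the Euclidean plane. arXiv:2609.18152, 2026.
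\end{thebibliography}
\end{document}
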